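# How Much Revision Does Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal revision changes a plausibility order as little as the AGM postulates allow, and there are finite problems that it cannot learn. Lexicographic upgrade learns them all, but it may reorder $n^2/4$ pairs of $n$ worlds in one step. We ask how much change learning requires, and show that the answer is $\Theta(n^{3/2})$ pairs per step. The lower bound holds for every AGM learner, whatever its prior and its memory. The matching learner consults its past data. If there are at most $n/2$ observables, the current order alone suffices. We then show that the first Darwiche–Pearl postulate, itself a principle of conservatism, raises the necessary change to $\Omega(n^2/\log n)$. Finally, if every true observation keeps recurring, minimal revision followed by a single swap learns every finite problem.

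## 1 Introduction

Think of an engineer who keeps a ranked list of the faults that might explain a breakdown. After each test, she adopts the highest-ranked fault that fits the result. She would like to end up with the right diagnosis. She would also like to leave the list mostly alone, since it records what she is prepared to conclude from tests not yet run. How much of the list must she be willing to rewrite?

The most conservative option is Boutilier's *minimal revision* [6], which promotes the best worlds compatible with the observation and does nothing else. At the other end of the Darwiche–Pearl family of methods [7, 5] lies *lexicographic upgrade*, which promotes all compatible worlds. Kelly [10] exposed a tension between minimal change and reliable learning by comparing the learning power of several such methods. Baltag, Gierasimczuk and Smets [3] proved that lexicographic upgrade learns every learnable space, while minimal revision fails on a space with three worlds. Recently, Baccini, Christoff, Gierasimczuk and Verbrugge [2] found large classes of spaces on which minimal revision does succeed, and characterised its successful priors on finite spaces.

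These works fix a method and ask what it can learn. We ask the converse: if an agent must be able to learn every finite space, how close to minimal can her revisions be? We measure a revision by the number of pairs of worlds whose relative plausibility it changes. On a strict ranking of $n$ worlds, minimal revision changes at most $n-1$ pairs. Earlier results show that it is not enough, and that $n^2/4$ changes per step are. We know of no previous bounds in between.

Section 2 sets up the framework. In Section 3 we show that some spaces force $\Omega(n^{3/2})$ changes in a single step (Section 3.1), that $O(n^{3/2})$ changes always suffice (Sections 3.2 and 3.3), and that this saving depends on the choice of prior (Section 3.4). Section 4 shows that the first Darwiche–Pearl postulate forces almost quadratic change. Section 5 treats recurring observations, and Section 6 concludes.

## 2 Background and Preliminary Definitions

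We use the framework of [3, 2], restricted to finite spaces.

**Definition 1.** An **epistemic space** is a pair $\mathbf S=\langle S,O\rangle$, where $S$ is a finite set of worlds and $O$ is a set of nonempty subsets of $S$, the observables. We write $O_s=\{p\in O:s\in p\}$, and require that $O_s\ne O_t$ whenever $s\neq t$. Throughout, $n=|S|$.

**Definition 2.** For a finite or infinite sequence $\sigma$ of observables, $set(\sigma)$ is the set of its terms. An infinite sequence is a **sound and complete stream** for $s$ if its set of terms is $O_s$. A set $\Sigma\subseteq O$ is **consistent** if $\Sigma\subseteq O_s$ for some $s$. A finite sequence $\sigma$ is consistent if $set(\sigma)$ is. We write $\epsilon$ for the empty sequence and $*$ for concatenation.

A **plausibility order** is a total preorder $\preceq$ on $S$, where $x\prec y$ means that $x$ is strictly more plausible than $y$. A **ranking** is a plausibility order without ties. We picture it as a list with the most plausible world first.

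**Definition 3.** **Minimal revision** $\mathbf{mini}(\preceq,p)$ puts the worlds of $\min_\preceq p$ strictly ahead of all others. **Lexicographic upgrade** $\mathbf{lex}(\preceq,p)$ puts the worlds of $p$ strictly ahead of all others. Both leave every other comparison unchanged.

We want our lower bounds to cover every way of revising plausibility orders in accordance with the AGM postulates [1]. We therefore impose only the standard semantic form of those postulates [8, 7].

**Definition 4.** A **revision policy** on $\mathbf S$ assigns a plausibility order $\preceq_\sigma$ to every consistent finite sequence $\sigma$, so that
$$\min\nolimits_{\preceq_{\sigma*p}}S=\min\nolimits_{\preceq_\sigma}p \tag{AGM}$$
whenever $\sigma*p$ is consistent. Its **prior** is $\preceq_\epsilon$. The policy **learns** $\mathbf S$ if, for every $s$ and along every sound and complete stream for $s$, the set of minimal worlds is eventually always $\{s\}$. It is a **one-step policy** if $\preceq_{\sigma*p}$ is determined by $\preceq_\sigma$ and $p$.

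One-step policies are those induced by a prior and a belief revision method, in the sense of [3, 2], that keeps the space fixed and obeys (AGM). General policies allow epistemic states that hold more than an order, as in [7].

**Definition 5.** The **distance** $d(\preceq,\preceq')$ is the number of unordered pairs of worlds on which the two orders differ. The **cost** of a policy is the maximum of $d(\preceq_\sigma,\preceq_{\sigma*p})$ over all consistent $\sigma*p$. The **price of universality** $\pi(n)$ is the least $c$ such that every space with at most $n$ worlds is learned by some policy of cost at most $c$.

The metric $d$ agrees with Kemeny's distance [11] up to a factor of two. Between rankings, it is the least number of adjacent swaps that turn one into the other. Since $\mathbf{lex}$ learns every finite space from a suitable prior [3], and changes at most $|p|(n-|p|)$ pairs, we have $\pi(n)\le n^2/4$.

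Minimal revision is indeed minimal for $d$ (see [6, 12] for related statements). If $\min_{\preceq'}S=\min_\preceq p$, then
$$d(\preceq,\preceq')=d(\preceq,\mathbf{mini}(\preceq,p))+d(\mathbf{mini}(\preceq,p),\preceq'). \tag{1}$$
This is because $\mathbf{mini}(\preceq,p)$ agrees with $\preceq'$ on the pairs that meet $\min_\preceq p$, and with $\preceq$ on all other pairs. If $\preceq'$ has a single minimal world, the first summand is at most $n-1$.

One might feel that breaking a tie should be free. To allow for this view, say that a step from $\preceq$ to $\preceq'$ **retracts** the ordered pair $(x,y)$ if $x\prec y$ but not $x\prec' y$. The number of retracted pairs is at most $d(\preceq,\preceq')$, with equality for rankings. All our lower bounds count retractions only, and all our constructions use rankings. The results therefore hold for both measures.

## 3 Learning with Little Revision

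Proofs omitted from this section are given in the Appendix.

### 3.1 Learners Must Revise Ahead of the Data

An AGM agent abandons a belief only when an observation contradicts it. So when just one observation is missing, the right answer must already be in place.

**Lemma 1.** *Suppose that a policy learns $\mathbf S$, and that $set(\sigma)\cup\{q\}=O_s$. Then $s$ is the only minimal world of $\preceq_{\sigma*q}$, and $s\prec_\sigma y$ for every other $y\in q$.*

*Proof.* By (AGM), the set of minimal worlds after $\sigma*q$ is $B=\min_{\preceq_\sigma}q$. As $B\subseteq q$, it stays the same after any number of further occurrences of $q$. The stream $\sigma*(q,q,\dots)$ is sound and complete for $s$, so $B=\{s\}$. ∎

**Proposition 1.** *For every $m\ge7$ there is a space with $(3m^2+m)/2$ worlds and $2m$ observables with the following property. Every policy that learns it has a step that retracts at least $m(m-1)(m-6)/24$ pairs and ends with a single minimal world.*

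*Proof.* The observables are $r_1,\dots,r_m,q_1,\dots,q_m$. Put $R_t=\{r_1,\dots,r_t\}$. The worlds, described by the observables they satisfy, are:

- $c_t$, satisfying $R_t$, for $1\le t\le m$;
- $x_{t,i}$, satisfying $R_t\cup\{q_i\}$, for $1\le t,i\le m$;
- $e_{ij}=e_{ji}$, satisfying $R_m\cup\{q_i,q_j\}$, for $i\ne j$.

Fix a policy that learns this space. Let $\preceq_t$ be its order after $r_1,\dots,r_t$, and $\preceq^i$ its order after $r_1,\dots,r_m,q_i$. By Lemma 1, each of these orders has a single minimal world, and:

(a) $x_{t,i}\prec_t y$ for every other $y\in q_i$;

(b) $e_{ij}\prec^i y$ for every other $y\in q_j$.

Let $P_0$ be the set of pairs retracted at some step between $\preceq_1$ and $\preceq_m$. Let $P_i$ be the set of pairs retracted in the step from $\preceq_m$ to $\preceq^i$. If $C$ is the largest number of retractions in any of these steps, then $|P_0|\le mC$ and $|P_i|\le C$.

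Let $X$ be the set of the $m^2$ worlds $x_{t,i}$. Call $(x,z,y,y')\in X^4$ a *configuration* if
$$y\preceq_m z\preceq_m x,\qquad x=x_{t,i},\quad y=x_{u,j},\quad y'=x_{v,j},\qquad i\ne j,\quad u\ne v.$$
Every triple in $X^3$ can be sorted, so at least $m^6/6$ triples satisfy $y\preceq_m z\preceq_m x$. At most $m^5$ of them have $i=j$. Hence there are at least $(m^6/6-m^5)(m-1)$ configurations.

We claim that in every configuration
$$(x,z)\in P_0,\quad\text{or}\quad(z,y)\in P_0,\quad\text{or}\quad(y',z)\in P_0\cup P_i,\quad\text{or}\quad(z,e_{ij})\in P_0\cup P_i. \tag{2}$$
Suppose not. Since $z\preceq_m x$ and $(x,z)\notin P_0$, we have $z\preceq_t x$. By (a), $z\prec_t e_{ij}$. Similarly $y\preceq_v z$, so (a) gives $y'\prec_v z$. Neither of these two strict comparisons is retracted on the way to $\preceq^i$. Thus $y'\prec^i z\prec^i e_{ij}$, which contradicts (b).

Now we count the configurations for which a given pair can witness (2).

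- A pair in $P_0\cap X^2$ has three possible roles, each in at most $m^3$ configurations.
- A pair $(z,e_{ij})\in P_0$ occurs in at most $2m^3$ configurations, since it remains to choose $t,u,v$ and the order of the two indices.
- A pair in $P_i$ has at most one role, and $i$ is fixed. It occurs in at most $m^3$ configurations.

Therefore
$$(m^6/6-m^5)(m-1)\le 3m^3|P_0|+m^3\sum_{i=1}^m|P_i|\le4m^4C,$$
which gives the bound. ∎

By (1), all but $n-1$ of these $\Omega(n^{3/2})$ changes go beyond what minimal revision would do at the same step.

### 3.2 Which Rankings are Ready for the Next Observation?

For the upper bound, we first isolate the conjectures that an AGM learner must avoid. These are the worlds that the remaining data might never refute, although another world is the actual one.

**Definition 6.** Let $\Sigma$ be consistent. A world $s$ is **live** if $\Sigma\subseteq O_s$. It **undercuts** a world $b$ at $\Sigma$ if $s$ is live, $s\ne b$, and $O_s\subseteq O_b\cup\Sigma$. An observable $p$ is **settled** in a ranking if no member of $p$ undercuts the first member of $p$. A ranking is **$\Sigma$-ready** if every observable is settled in it.

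Two worlds that undercut each other would both be live and would satisfy the same observables. It follows that undercutting is a strict partial order.

**Lemma 2.** *Suppose that for every consistent $\sigma$ we are given a $set(\sigma)$-ready ranking $W_\sigma$, and that always $d(W_\sigma,W_{\sigma*p})\le c$. Then some policy of cost at most $c+2n$ learns $\mathbf S$.*

*Proof.* Take $W_\epsilon$ as the prior. Given $\preceq_\sigma$ and $p$, let $b_{\sigma*p}$ be the first member of $p$ in $\preceq_\sigma$. Obtain $\preceq_{\sigma*p}$ from $W_{\sigma*p}$ by moving $b_{\sigma*p}$ to the front. This policy satisfies (AGM) and has cost at most $c+2n$.

We show by induction that $b_\sigma$ is not undercut at $set(\sigma)$, for every nonempty $\sigma$. Put $\Sigma=set(\sigma)$ and $b=b_{\sigma*p}$. Either $b=b_\sigma$, or $b$ is the first member of $p$ in $W_\sigma$. In both cases no member of $p$ undercuts $b$ at $\Sigma$. A world undercutting $b$ at $\Sigma\cup\{p\}$ would belong to $p$ and, since $p\in O_b$, would undercut $b$ at $\Sigma$. So there is no such world.

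Along a sound and complete stream for $s$, eventually $set(\sigma)=O_s$. From then on $s$ undercuts every other world, so $b_\sigma=s$. ∎

Next we bound the number of worlds that must be moved to make a ranking ready.

**Definition 7.** Let $\Gamma\subseteq O$. A sequence $(a_1,q_1),\dots,(a_k,q_k)$ of worlds and observables is **triangular outside $\Gamma$** if $q_i\notin\Gamma$ and $a_i\in q_i$ for all $i$, and $a_i\notin q_j$ whenever $i<j$. We write $k(\Gamma)$ for the greatest length of such a sequence.

The worlds in a triangular sequence are distinct, and so are its observables. Given $\Sigma$ and a ranking, call a world a **leader** if it is the first member of some settled observable outside $\Sigma$.

**Lemma 3.** *Let $\Gamma\subseteq\Sigma$ with $\Sigma$ consistent. A ranking with at least $k(\Gamma)-\ell$ leaders can be made $\Sigma$-ready by at most $\ell+1$ moves of a single world.*

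*Proof.* List the leaders of any ranking in order, each with an observable that makes it a leader. This list is triangular outside $\Gamma$. So no ranking has more than $k(\Gamma)$ leaders.

Suppose that $p\notin\Sigma$ is not settled, and let $b$ be its first member. Among the members of $p$ that undercut $b$, choose one, $s$, that is minimal for undercutting. By transitivity, no member of $p$ undercuts $s$. Move $s$ forward to the position immediately ahead of $b$. Now $p$ is settled and $s$ is a leader.

Let $p'$ be any observable that was settled before the move. We check that its first member was not $s$ and has not changed. This is clear if $s\notin p'$. Suppose that $s\in p'$ and $p'\notin\Sigma$. Then $b\in p'$, because $O_s\subseteq O_b\cup\Sigma$. As $s$ undercuts $b$, the first member of $p'$ was not $b$. So it was strictly ahead of $b$, and the move does not affect it. Observables in $\Sigma$ play no part in the definition of a leader and may be ignored here.

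Thus $s$ is a new leader, and all the old leaders remain leaders. After at most $\ell$ such moves, every observable outside $\Sigma$ is settled.

Finally, move to the front a live world that no world undercuts. This settles all the observables it satisfies, including those in $\Sigma$. All other observables keep their first members. ∎

### 3.3 Readiness Can Be Maintained at Cost $O(n^{3/2})$

Put $T=\lceil\sqrt n\,\rceil$. We will build rankings that change slowly with $\Sigma$ and are only $O(T)$ leaders short of the maximum.

Fix a numbering of $S$. A **picking sequence** is a finite sequence of subsets of $S$ that ends with $n$ copies of $S$. Each term in turn picks its lowest-numbered member that has not yet been picked, if there is one. The **resulting ranking** lists the worlds in the reverse of the order in which they were picked. The next lemma is an instance of the vacancy-chain argument from matching theory (cf. [4]).

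**Lemma 4.** *Deleting one term of a picking sequence, other than the last $n$, changes the resulting ranking by a distance of at most $n-1$.*

**Lemma 5.** *Let $\Gamma$ be consistent. For the consistent sets $\Sigma\supseteq\Gamma$ with $|\Sigma\setminus\Gamma|\le2T$, one can choose $\Sigma$-ready rankings $W(\Gamma,\Sigma)$ such that*
$$d\big(W(\Gamma,\Sigma),W(\Gamma,\Sigma\cup\{p\})\big)\le11nT$$
*whenever both are defined.*

*Proof.* Fix a sequence $(a_1,q_1),\dots,(a_k,q_k)$ that is triangular outside $\Gamma$, with $k=k(\Gamma)$. Given $\Sigma$, form a picking sequence as follows. Take $T$ copies of $q_k$, then $T$ copies of $q_{k-1}$, and so on down to $q_1$, omitting every $q_i\in\Sigma$. End with $n$ copies of $S$. Let $B(\Sigma)$ be the resulting ranking. Adding an observable to $\Sigma$ deletes at most $T$ terms, so Lemma 4 gives
$$d\big(B(\Sigma),B(\Sigma\cup\{p\})\big)\le nT. \tag{3}$$

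For $q_i\notin\Sigma$, let $G_i$ be the set of worlds picked by the copies of $q_i$. These sets are intervals of $B(\Sigma)$, and they appear in increasing order of $i$. Call $i$ *open* if $q_i\notin\Sigma$ and $|G_i|<T$. At most $2T$ indices have $q_i\in\Sigma$, and at most $n/T\le T$ have $|G_i|=T$. So at least $k-3T$ indices are open.

Let $i$ be open. Some copy of $q_i$ found nothing to pick, so every member of $q_i$ lies in some $G_j$ with $j\ge i$. Hence the set
$$C_i=\{y\in q_i:\ y\notin q_j\text{ for all }j>i\text{ with }q_j\notin\Sigma\}$$
is contained in $G_i$. It is nonempty, because it contains $a_i$. Choose $c_i\in C_i$ that no member of $C_i$ undercuts. If some $s\in q_i$ undercut $c_i$, then $O_s\subseteq O_{c_i}\cup\Sigma$ would put $s$ in $C_i$. So no member of $q_i$ undercuts $c_i$.

For every open $i$, move $c_i$ to the front of the interval $G_i$. The intervals are disjoint, so this changes at most $n$ pairs in total. Each $c_i$ is now the first member of $q_i$, and hence a leader.

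By Lemma 3, at most $3T+1$ further moves yield a $\Sigma$-ready ranking $W(\Gamma,\Sigma)$. Its distance from $B(\Sigma)$ is at most $n+(3T+1)n\le5nT$. Together with (3), this proves the lemma. ∎

The exponent $3/2$ comes from balancing two costs. An observation dissolves one interval, at a cost of about $nT$. The intervals that are full require about $n/T$ repairs, each at a cost of about $n$.

Lemma 5 covers only $2T$ observations. To go on indefinitely, we start a new copy of the construction every $T$ steps and hand over gradually, as in the global rebuilding of data structures [14].

For rankings $U,W$ and an integer $c$, place the $i$-th world of $U$ at the point $i$ of the real line, and the $i$-th world of $W$ at the point $i+c+\frac12$. Reading from left to right gives a word in which each world occurs twice. The **merge** $M_c(U,W)$ ranks the worlds by their first occurrences in this word.

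**Lemma 6.** *(i) $M_c(U,W)=U$ if $c\ge n$, and $M_c(U,W)=W$ if $c\le-n$. (ii) If $U$ and $W$ are $\Sigma$-ready, so is $M_c(U,W)$. (iii) For all rankings and integers,*
$$d\big(M_c(U,W),M_{c'}(U',W')\big)\le3d(U,U')+3d(W,W')+n|c-c'|.$$

**Theorem 1.** *Every space with $n$ worlds is learned by a policy of cost at most $70n\lceil\sqrt n\,\rceil$. Consequently, $\pi(n)=\Theta(n^{3/2})$.*

*Proof.* Let $\sigma$ be consistent and of length $t=jT+r$, where $0\le r<T$. Let $\Sigma_i$ be the set of its first $i$ terms, with $\Sigma_i=\emptyset$ for $i\le0$. Define
$$W_\sigma=M_{T^2-2Tr}\big(W(\Sigma_{(j-1)T},\Sigma_t),\ W(\Sigma_{jT},\Sigma_t)\big). \tag{4}$$
Both arguments are defined by Lemma 5, and $W_\sigma$ is $\Sigma_t$-ready by Lemma 6(ii).

Formula (4) also holds for $r=T$. Indeed, since $T^2\ge n$, Lemma 6(i) shows that both $(j,T)$ and $(j+1,0)$ give the ranking $W(\Sigma_{jT},\Sigma_t)$. So $W_\sigma$ and $W_{\sigma*p}$ can always be written with the same $j$. Lemmas 5 and 6(iii) then give
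$$d(W_\sigma,W_{\sigma*p})\le33nT+33nT+2nT=68nT.$$
By Lemma 2, some policy of cost at most $70nT$ learns the space.

For the lower bound on $\pi(n)$, apply Proposition 1 with the largest $m$ such that $(3m^2+m)/2\le n$. ∎

We have not tried to optimise the constants. The policy above consults its past observations. When worlds sufficiently outnumber observables, this memory can be stored in the ranking itself.

**Corollary 1.** *Every space with $|O|\le n/2$ is learned by a one-step policy of cost $O(n^{3/2})$. This order of growth is optimal on that class of spaces.*

### 3.4 No Guarantees for Arbitrary Priors

Lexicographic upgrade succeeds from exactly the same priors as conditioning, the method that deletes refuted worlds [2, Theorem 4]. On a finite space, these include every ranking in which $O_s\subsetneq O_t$ implies $s\prec t$. No method of subquadratic cost is equally tolerant.

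**Proposition 2.** *For every even $n\geq 4$ there are a space with $n$ worlds and a prior from which $\mathbf{lex}$ learns it, such that every policy that learns it from this prior retracts at least $n^2/8$ pairs in some step.*

*Proof.* Let $n=2m$. For $1\le i\le m$, let $a_i$ satisfy only $q_i$, and let $b_i$ satisfy only $p$ and $q_i$. Take the prior $a_1,\dots,a_m,b_1,\dots,b_m$, which respects inclusion. By Lemma 1, after the observation $p$ each $b_i$ is strictly ahead of $a_i$. So for $i\le j$, at least one of $(a_i,b_j)$ and $(a_j,b_i)$ is retracted, since otherwise $b_i\prec a_i\prec b_j\prec a_j\prec b_i$ in the new order. This gives at least $m(m+1)/2$ retractions. ∎

## 4 What Do the Darwiche–Pearl Postulates Cost?

The postulates of Darwiche and Pearl [7] require that revising by $p$ preserves the order inside $p$, preserves the order outside $p$, and never worsens the position of a world in $p$ relative to a world outside $p$. We need only the first of these requirements:
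$$\text{for all }x,y\in p:\qquad x\preceq_{\sigma*p}y\iff x\preceq_\sigma y. \tag{C1}$$

The postulate is meant to prevent needless change. But it also prevents a learner from postponing change. If $p$ is the only observation that separates two worlds, she must order them correctly at the moment $p$ arrives.

**Theorem 2.** *For every $n=2^h$ with $h\ge1$, there is a space with $n$ worlds and $h+1$ observables with the following property. Every policy that satisfies (C1) and learns it has a step that retracts at least*
$$\frac{n^2-1}{30\log_2n}$$
*pairs and ends with a single minimal world.*

*Proof.* The worlds are the subsets of $\{1,\dots,h\}$. The observables are $\top=S$ and $p_i=\{x:i\in x\}$. Let $\preceq$ be the order after $\top$, and $\preceq^i$ the order after $\top,p_i$. By Lemma 1, $\preceq^i$ has the single minimal world $\{i\}$. An *$i$-edge* is a pair $(y,x)$ with $i\notin y$ and $x=y\cup\{i\}$. Every world lies on exactly one $i$-edge.

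[Every $i$-edge is reversed] Let $(y,x)$ be an $i$-edge, and let $\tau$ list the $p_j$ with $j\in y$. By Lemma 1, $y$ is the only minimal world after $\top*\tau$, and $x$ is the only minimal world after $\top*p_i*\tau$. Every term of $\tau$ holds at both worlds, so (C1) gives
$$y\prec x\qquad\text{and}\qquad x\prec^i y. \tag{5}$$

[Some direction has long edges] Let $L:S\to\{1,\dots,n\}$ give the positions in a ranking that refines $\preceq$. We use a canonical-path argument (cf. [9]). Join each ordered pair of worlds by the path that corrects their differing coordinates in increasing order. Each edge lies on exactly $n$ of these paths. Hence
$$\frac{n^3-n}{3}=\sum_{v,w\in S}|L(v)-L(w)|\le n\sum_{i=1}^h\ \sum_{i\text{-edges }(y,x)}\big(L(x)-L(y)\big).$$
Fix an $i$ for which the inner sum is at least $(n^2-1)/(3h)$. Let $\rho$ be the number of pairs retracted in the step from $\preceq$ to $\preceq^i$.

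[Long edges force retractions] Let $g(y,x)$ be the number of worlds $z$ with $y\prec z\prec x$, and let $K$ range over the equivalence classes of $\preceq$. The difference $L(x)-L(y)$ is at most $g(y,x)$ plus the sizes of the classes of $x$ and $y$. Therefore
$$\frac{n^2-1}{3h}\le\sum_{i\text{-edges}}g(y,x)+\sum_K|K|^2. \tag{6}$$

If $(y,x)$ is an $i$-edge and $y\prec z\prec x$, then by (5) one of $(y,z)$ and $(z,x)$ is retracted. Each retracted pair arises in this way at most twice. So the first sum in (6) is at most $2\rho$.

Next take two $i$-edges $(y,x)$ and $(y',x')$, possibly equal, such that $x$ and $x'$ are tied in $\preceq$. Then $y\prec x'$ and $y'\prec x$. One of these comparisons is retracted, since otherwise $x\prec^i y\prec^i x'\prec^i y'\prec^i x$. Each retracted pair arises from at most two ordered pairs of edges, so $\sum_K|K\cap p_i|^2\le2\rho$. The same argument with $y$ and $y'$ tied gives $\sum_K|K\setminus p_i|^2\le2\rho$.

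Since $|K|^2\le2|K\cap p_i|^2+2|K\setminus p_i|^2$, the second sum in (6) is at most $8\rho$. Thus $(n^2-1)/(3h)\le10\rho$. ∎

Lexicographic upgrade satisfies all the Darwiche–Pearl postulates. Among the methods that satisfy them and learn every finite space, its worst-case cost is therefore optimal up to a logarithmic factor. In contrast, for $h\ge3$ Corollary 1 gives a one-step policy of cost $O(n^{3/2})$ on the very spaces used in Theorem 2.

## 5 What If Observations Recur?

Lemma 1 relies on streams in which some evidence is never seen again. Call a sound and complete stream for $s$ **fat** [13] if every member of $O_s$ occurs in it infinitely often. For instance, independent sampling from a distribution with support $O_s$ produces a fat stream with probability one.

Fat streams do not rescue minimal revision. Take the space from [3] with $O_u=\{p\}$, $O_t=\{q\}$ and $O_s=\{p,q\}$. To identify $u$ and $t$, the prior must put both strictly ahead of $s$. Then $s$ is never promoted. However, the smallest possible departure from minimal revision is enough.

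**Definition 8.** Fix a ranking $\lhd$ of $S$ such that $O_y\subsetneq O_x$ implies $y\lhd x$. On a ranking and an observable $p$, the method $\mathbf{nudge}$ first applies $\mathbf{mini}$. In the result, call $(y,x)$ *eligible* if $y$ is immediately ahead of $x$, $y\notin p$, $x\in p$ and $y\lhd x$. The method then swaps the rearmost eligible pair, if there is one.

The swap never involves the first world, which lies in $p$, so (AGM) holds. Moreover, one world overtakes another only if the former is in $p$ and the latter is not. So all the Darwiche–Pearl postulates hold as well.

**Theorem 3.** *On every finite space, $\mathbf{nudge}$ with prior $\lhd$ identifies every world on every fat stream for it. Thus, on fat streams, the change needed beyond minimal revision is exactly one pair per step in the worst case.*

*Proof.* Fix a fat stream for $s$. No world ever overtakes $s$, so the set of worlds ahead of $s$ eventually becomes a constant set $A$. Every $y\in A$ satisfies $y\lhd s$. Suppose, for a contradiction, that $A\ne\emptyset$.

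From then on, $\mathbf{mini}$ promotes only members of $A$. The order of the worlds behind $s$ therefore changes only by swaps. Each such swap increases the number of pairs behind $s$ that are ordered against $\lhd$, so these swaps eventually stop. Consider only the steps after that point.

At each such step, once $\mathbf{mini}$ has been applied with observation $p$, the immediate predecessor $y$ of $s$ lies in $p$. Otherwise $(y,s)$ would be eligible. Then either $s$ would overtake $y$ or a swap would occur behind $s$, and both have been excluded.

It follows that $\mathbf{mini}$ never changes the predecessor of $s$. It could do so only by promoting that predecessor over the other members of $A$. All of those would then lie outside $p$, including the new predecessor.

A swap can change the predecessor $y$ only by moving it ahead of some $y'\lhd y$, which becomes the new predecessor. This can happen only finitely often. So the predecessor is eventually a fixed world $y$, which lies in every later observation. Since the stream is fat, $O_s\subsetneq O_y$. Hence $s\lhd y$, contradicting $y\in A$.

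So $A=\emptyset$, and $s$ is eventually always first. Finally, by (1), a policy that makes no change beyond minimal revision is $\mathbf{mini}$ itself, which fails on the three-world space above. ∎

## 6 Conclusion

To learn every space with $n$ worlds, an AGM agent must be prepared to change $\Theta(n^{3/2})$ comparisons in one step (Proposition 1 and Theorem 1). This is polynomially more than minimal revision does to a ranking, and polynomially less than lexicographic upgrade may do. The saving disappears if the agent must cope with every prior that suits lexicographic upgrade (Proposition 2). It almost disappears if she obeys the first Darwiche–Pearl postulate (Theorem 2). If observations recur, one swap beyond minimal revision suffices (Theorem 3).

Two questions remain open. Can the restriction $|O|\le n/2$ be dropped from Corollary 1, so that the optimal cost is always attained with no memory beyond the current order? And where between $n^2/\log n$ and $n^2$ does the price lie under the Darwiche–Pearl postulates?

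## Appendix

### Proof of Lemma 4

If the deleted term picks nothing, the ranking is unchanged. Otherwise it picks some world $y_0$. Run the original and the shortened sequence side by side from that point. The shortened run has exactly one more unpicked world, initially $y_0$. Call it the *spare* world. At each later term, one of three things happens:

1. The two runs pick the same world, or both pick nothing. The spare world stays the same.
2. The shortened run picks the spare world, and the original run picks another world, which becomes the spare world.
3. The shortened run picks the spare world, and the original run picks nothing. From then on the runs agree.

The third case eventually occurs, because both runs pick every world. So the two orders of picking have the form
$$\alpha\ y_0\beta_0\ y_1\beta_1\cdots y_r\beta_r\ \gamma\qquad\text{and}\qquad\alpha\ \beta_0y_0\ \beta_1y_1\cdots\beta_ry_r\ \gamma,$$
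where $y_0,\dots,y_r$ are the successive spare worlds and the Greek letters are possibly empty lists. Their distance is $\sum_i|\beta_i|\le n-1$. Reversing both lists preserves the distance. ∎

### Proof of Lemma 6

(i) In these cases, one of the two rankings entirely precedes the other in the word.

(ii) The first member of $p$ in the merge is the first letter of the word that belongs to $p$. This is the first member of $p$ in $U$ or in $W$.

(iii) Swapping two adjacent letters of the word changes the order of first occurrences on at most one pair. Two consecutive letters of $U$ have at most one letter of $W$ between them. So an adjacent swap in $U$ can be carried out by at most three adjacent swaps in the word, and the same holds for $W$. Changing $c$ by one moves each letter of $W$ past at most one letter of $U$, which takes at most $n$ adjacent swaps. The triangle inequality completes the proof. ∎

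### Proof of Corollary 1

The spaces of Proposition 1 satisfy $|O|\le n/2$, which gives optimality. For the upper bound we may assume that $n$ is large, since $\mathbf{lex}$ handles bounded $n$ at bounded cost.

Consider the policy of Theorem 1. In the notation of (4), define the *state* after $\sigma$ to be
$$(\Sigma_{(j-1)T},\ \Sigma_{jT},\ \Sigma_t,\ r,\ b),$$
where $b$ is the first world of $\preceq_\sigma$. The state determines $\preceq_\sigma$. Together with $p$, it also determines the state after $\sigma*p$. The three sets are nested, so there are at most $4^{|O|}Tn\le2^nn^2$ states.

In the ranking of a state, call a world *fixed* if it is first overall or is the first member of some observable. At least $n/2-1$ worlds are not fixed. Cut the ranking into at most $T$ intervals of length at most $T$. A *variant* of the ranking is obtained by listing, inside each interval, first the fixed worlds in their old order and then the other worlds in any order.

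Every variant has the same first world as the original ranking, and the same first member of each observable. It lies within distance $nT/2$ of the original.

Suppose that the intervals contain $u_1,u_2,\dots$ worlds that are not fixed. Since $u!\ge8^ue^{-8}$, the number of variants is
$$\prod_i u_i!\ \ge\ 8^{n/2-1}e^{-8T}\ \ge\ 2^nn^2$$
for large $n$. Choosing one state at a time, we can therefore assign to each state a variant of its ranking, with different states receiving different variants.

Let the new policy hold the variant assigned to the current state. That ranking determines the state, so this is a one-step policy. It satisfies (AGM) and makes the same conjectures as the original policy. Its cost is at most $71nT$. ∎
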